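# Sharp damping of the peculiar shrinkage of partial least squares regression coefficients

Claude

*Autonomous unpublished manuscript*

**Summary.** Butler and Denham showed that partial least squares regression with one response and $k$ factors, stopped before it reaches ordinary least squares, divides the principal directions into $k+1$ blocks whose shrinkage factors lie alternately below and above 1. We determine how large this oscillation can be. Number the blocks $0,\ldots,k$ from the smallest eigenvalues upwards. For any data and $1\le i\le k$, the difference between the two coefficient vectors on blocks $i,\ldots,k$ has length at most that of the partial least squares estimate divided by $(2i+1)\cos\{\pi/(4i+2)\}$. As a bound over all designs and responses, this is best possible for every $i$ and $k$. We also describe, up to an absolute constant, the sizes that blocks $1,\ldots,k$ can reach simultaneously, and we find the exact worst case relative to ordinary least squares for each given set of eigenvalues. No such universal decay holds for the fitted values.

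*Keywords:* Chebyshev polynomials; Conjugate gradients; Hardy's inequality; Partial least squares; Shrinkage factors

## 1. Introduction

Partial least squares (PLS) regression is a standard way of fitting a linear model to many collinear explanatory variables. Like ridge regression (RR) and principal components regression (PCR), it multiplies the ordinary least squares (OLS) coefficient in each principal direction by a shrinkage factor. The resulting vector is never longer than the OLS estimate (de Jong, 1995; Goutis, 1996), although Frank and Friedman (1993) observed that some of the factors exceed 1.

Butler and Denham (2000) found the structure behind this observation. With $k$ PLS factors, the ordered eigenvalues fall into $k+1$ non-empty blocks, on which the shrinkage factors are alternately below and above 1. Lingjærde and Christophersen (2000) studied the shrinkage factors through Ritz values and gave bounds that depend on the spectrum; see also Krämer (2007). Blazère *et al.* (2014) obtained explicit formulae from orthogonal polynomials. The most complete description known to us is that of Foschi (2025). He proved that every pattern allowed by Butler and Denham occurs, described the attainable shrinkage vectors for given eigenvalues, and showed that individual factors can be negative or very large.

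These results leave open how much of the *estimate* the oscillation can affect, since a large factor matters little if it multiplies a small coefficient. The closest result of that kind comes from the literature on conjugate gradients, to which PLS is equivalent. An inequality of Nemirovskii (1986), restated as proposition 4.6 of Hucker and Reiß (2024), controls the total residual by a sum over the lowest block. It does not distinguish between the later blocks.

In this paper we add amplitudes to the theorem of Butler and Denham. For a single response, the part of the oscillation from the $i$th change of sign onwards has length at most about $1/(2i)$ times that of the PLS estimate, whatever the eigenvalues and the number of factors. Theorem 1 gives the exact constant. Theorem 2 treats the blocks jointly and has a converse. Theorem 3 gives the exact worst case relative to OLS for any given eigenvalues, and theorem 4 shows that the fitted values have no universal damping. The results are deterministic and make no claim about mean-squared error. We close with two extremal examples and a real data set.

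## 2. Shrinkage methods of regression

Let $Y$ be a centred response vector and $X$ a centred design matrix. Write

$$X'Y=\sum_{j=1}^m z_ju_j,$$

where every $z_j\ne0$ and the $u_j$ are unit eigenvectors of $X'X$ with distinct eigenvalues $\lambda_1>\dots>\lambda_m>0$. This is no restriction: we project $X'Y$ onto each eigenspace and discard the zero projections. Any such numbers $\lambda_j$ and $z_j$ arise from some data set.

The minimum length OLS estimate is $\sum_j\hat\alpha_ju_j$, with $\hat\alpha_j=z_j/\lambda_j$. The estimates that we consider have the form

$$\hat\beta=\sum_{j=1}^m f(\lambda_j)\hat\alpha_ju_j. \tag{1}$$

We call (1) a *monotone shrinkage* if its factors $f(\lambda_j)$ lie in $[0,1]$ and are non-decreasing in the eigenvalue. Both RR and PCR on the leading components are of this type. Throughout, $|\cdot|$ denotes Euclidean length, and for a polynomial $P$ we write

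$$\langle P\rangle=\sum_{j=1}^m z_j^2P(\lambda_j).$$

## 3. Partial least squares regression

Let $1\le k<m$; at $k=m$, PLS coincides with OLS. The $k$-factor estimate $\hat\beta_{\rm PLS}$ minimizes $|Y-X\beta|$ over the span of $X'Y,\ldots,(X'X)^{k-1}X'Y$ (Helland, 1988). It has the form (1) with $f=1-g$, where $g$ is the unique polynomial of degree at most $k$ such that

$$g(0)=1,\qquad \langle gP\rangle=0\quad\text{whenever }\deg P<k. \tag{2}$$

We use theorem 1 of Butler and Denham (2000) in the form that their proof establishes. The polynomial $g$ has $k$ simple roots $0<\theta_1<\dots<\theta_k$ and, with $\theta_0=0$ and $\theta_{k+1}=\infty$, each block

$$R_i=\{\lambda_j:\theta_i<\lambda_j<\theta_{i+1}\},\qquad i=0,\ldots,k,$$

is non-empty. Thus $f<1$ on the even blocks and $f>1$ on the odd blocks. Our $R_i$ is their $R_{i+1}$. An eigenvalue that equals a root has factor 1 and belongs to no block. On $R_0$ the factors are positive and increasing, but on later even blocks they may be negative (Foschi, 2025).

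We measure the oscillation in block $i$ by

$$D_i=\sum_{\lambda_j\in R_i}\hat\alpha_j^2\,g(\lambda_j)^2,\qquad E_i=\sum_{\lambda_j\in R_i}\lambda_j\hat\alpha_j^2\,g(\lambda_j)^2 .$$

These are the squared distances between PLS and OLS within the block, for the coefficients and the fitted values respectively. The constants in our bounds are

$$A_i=(2i+1)\cos\{\pi/(4i+2)\},\qquad i\ge1 .$$

In particular $A_1^2=27/4$, $A_2^2\approx22.61$, $A_3^2\approx46.57$ and $A_i\sim2i$.

Three lemmas are needed. The first rests on the link between conjugate gradients and Gauss quadrature (Hestenes and Stiefel, 1952). It extends Nemirovskii's device of dividing $g$ by its first linear factor, by using several roots at once.

Let $\ell_1,\ldots,\ell_k$ be the Lagrange polynomials for the nodes $\theta_1,\ldots,\theta_k$. Then

$$\ell_r(\lambda)=\ell_r(0)\frac{\theta_r\,g(\lambda)}{\theta_r-\lambda},\qquad \ell_r(0)=\prod_{s\ne r}\frac{\theta_s}{\theta_s-\theta_r}, \tag{3}$$

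and $\ell_r(0)$ has sign $(-1)^{r-1}$. Put $b_r=|\ell_r(0)|/\sqrt{\theta_r}$ and $\nu_r=\langle\ell_r\rangle/\theta_r^2$.

**Lemma 1.** The $\nu_r$ are positive, $|\hat\beta_{\rm PLS}|^2=\sum_r\nu_r$ and $|X\hat\beta_{\rm PLS}|^2=\sum_r\theta_r\nu_r$. For $1\le i\le k$ and any real $c_1,\ldots,c_i$,

$$\sum_{\lambda_j>\theta_i}\lambda_j\hat\alpha_j^2\,g(\lambda_j)^2\Big(\sum_{r\le i}\frac{c_rb_r\lambda_j}{\lambda_j-\theta_r}\Big)^2\le\sum_{r\le i}c_r^2\nu_r. \tag{4}$$

*Proof.* If $\deg P\le2k-1$, then $P-\sum_rP(\theta_r)\ell_r$ is $g$ times a polynomial of degree less than $k$. By (2),

$$\langle P\rangle=\sum_r\theta_r^2\nu_rP(\theta_r).$$

Taking $P=\ell_r^2$ gives $\nu_r>0$. The polynomial $h=f/\lambda$ has degree $k-1$ and satisfies $h(\theta_r)=1/\theta_r$. Taking $P=h^2$ and $P=\lambda h^2$ gives the two squared lengths.

Now let

$$q(\lambda)=\sum_{r\le i}(-1)^{r-1}c_r\theta_r^{-3/2}\ell_r(\lambda)=g(\lambda)\sum_{r\le i}\frac{c_rb_r}{\theta_r-\lambda},$$

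where the second form comes from (3). Then $\langle\lambda q^2\rangle=\sum_{r\le i}c_r^2\nu_r$. Every term of $\langle\lambda q^2\rangle$ is non-negative, and the terms with $\lambda_j>\theta_i$ form the left-hand side of (4). □

For an integer $a\ge0$, let $S_a$ be the polynomial of degree $a$ defined by

$$S_a(\sin^2\phi)=\frac{\sin\{(2a+1)\phi\}}{\sin\phi}.$$

These Chebyshev polynomials are familiar in iterative regularization (Hanke, 1995). They satisfy

$$S_a(0)=2a+1,\qquad |S_a(t)|\le\min(2a+1,\,t^{-1/2})\quad(0<t\le1). \tag{5}$$

**Lemma 2.** For $0<t_1<\dots<t_i<1$,

$$\sum_{r=1}^i\frac{1}{(1-t_r)\sqrt{t_r}}\prod_{s\le i,\ s\ne r}\frac{t_s}{|t_s-t_r|}\ge A_i .$$

Equality holds at $t_r=t_r^*=\sin^2\{(2r-1)\phi\}/\cos^2\phi$, where $\phi=\pi/(4i+2)$.

*Proof.* Let $P(t)=S_i(t\cos^2\phi)$. Since $\cos\phi=\sin(2i\phi)$, we have $t_i^*<1$ and $P(1)=0$. Interpolating $P$ at $t_1,\ldots,t_i,1$ and evaluating at 0 gives

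$$2i+1=\sum_{r=1}^i\frac{P(t_r)}{1-t_r}\prod_{s\ne r}\frac{t_s}{t_s-t_r}.$$

By (5), $|P(t_r)|\le1/(\sqrt{t_r}\cos\phi)$, and the inequality follows. At $t_r^*$ this bound is attained, and both $P(t_r^*)$ and the product have sign $(-1)^{r-1}$. □

The next lemma supplies our extremal data. Its part (a) is theorem 2 of Butler and Denham (2000) read in reverse.

**Lemma 3.** Let $i\ge1$ and $0\le x_0<\dots<x_i$. Let $G$ be a polynomial of degree $i$ with $G(0)=1$ and $(-1)^lG(x_l)>0$ for all $l$. For a constant $c>0$ put

$$w_l=\frac{c}{|G(x_l)|\prod_{r\ne l}|x_l-x_r|},\qquad H(\lambda)=\frac{1-G(\lambda)}{\lambda}. \tag{6}$$

(a) $\sum_lw_lG(x_l)P(x_l)=0$ whenever $\deg P<i$.

(b) If $i\le k<m$, there is a sequence of data sets with $m$ eigenvalues along which $k$-factor PLS satisfies $g\to G$,

$$|\hat\beta_{\rm PLS}|^2\to\sum_lw_lH(x_l)^2,\qquad |X\hat\beta_{\rm PLS}|^2\to\sum_lw_lx_lH(x_l)^2$$

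and, for $1\le l\le i$,

$$D_l\to w_lG(x_l)^2/x_l^2,\qquad E_l\to w_lG(x_l)^2/x_l .$$

The last two limits come entirely from the eigenvalue $x_l\in R_l$.

*Proof.* The sum in (a) is a constant multiple of the $i$th divided difference of $P$, which vanishes.

All the limits in (b) are continuous in $x_0$, so we may assume that $x_0>0$. If $k=i$ and $m=k+1$, take eigenvalues $x_l$ and squared covariances $w_l$. Part (a) and (2) give $g=G$, and the limits hold as equalities.

If $k>i$ and $m=k+1$, let $T$ be large and add the nodes $x_r=(2r+1)T$ for $i<r\le k$. Replace $G$ by $G\prod_{r>i}\{1-\lambda/(2rT)\}$, and replace $c$ by $c\prod_{r>i}x_r$. The sign condition still holds, so the preceding case applies. As $T\to\infty$, the new polynomial tends to $G$ and the first $i+1$ weights tend to the original $w_l$. At an added node the weight is $O(T^{-2i})$ and the shrinkage factor is $O(T^i)$. Its contributions to $|\hat\beta_{\rm PLS}|^2$ and $|X\hat\beta_{\rm PLS}|^2$ are therefore $O(T^{-2})$ and $O(T^{-1})$.

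Finally, if $m>k+1$, add further eigenvalues and let their $z_j$ tend to 0. Equations (2) form a linear system for the coefficients of $g$ whose matrix is positive definite, also in the limit. Hence $g$ and its simple roots vary continuously, and the added terms vanish in the limit. □

We can now state the main result.

**Theorem 1.** For any data and $1\le i\le k<m$,

$$D_i+D_{i+1}+\dots+D_k\le\frac{|\hat\beta_{\rm PLS}|^2}{A_i^2}. \tag{7}$$

For every such $i$, $k$ and $m$, the supremum of $D_i/|\hat\beta_{\rm PLS}|^2$ over all eigenvalues and covariances is $1/A_i^2$.

*Proof.* Let $\lambda>\theta_i$ and $r\le i$. In the product (3) for $\ell_r(0)$, the factors with $s>i$ exceed 1. Omitting them and applying lemma 2 with $t_r=\theta_r/\lambda$ gives

$$\sqrt\lambda\sum_{r\le i}\frac{b_r\lambda}{\lambda-\theta_r}\ge A_i .$$

Inequality (4) with all $c_r=1$ now yields $A_i^2(D_i+\dots+D_k)\le\sum_{r\le i}\nu_r\le|\hat\beta_{\rm PLS}|^2$.

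For the supremum, take $G=\prod_{r\le i}(1-\lambda/t_r^*)$. Let $q$ be the polynomial of degree less than $i$ with $q(t_r^*)=(-1)^{r-1}(t_r^*)^{-3/2}$. It has a root $x_r\in(t_r^*,t_{r+1}^*)$ for each $1\le r<i$. Put $x_0=0$ and $x_i=1$, so that lemma 3 applies.

The polynomials $H^2$ and $\lambda q^2$ have degree at most $2i-1$ and agree at the roots of $G$. By lemma 3(a),

$$\sum_lw_lH(x_l)^2=\sum_lw_lx_lq(x_l)^2=w_iq(1)^2 .$$

Formula (3), applied to the nodes $t_r^*$, and the equality in lemma 2 give $|q(1)|=A_i|G(1)|$. Lemma 3(b) therefore provides data along which $D_i/|\hat\beta_{\rm PLS}|^2\to1/A_i^2$. □

The bound involves neither the eigenvalues nor $k$, and it remains informative when collinearity makes the OLS estimate very long. Its first two cases have direct interpretations.

**Corollary 1.** For $1\le k<m$ there is a monotone shrinkage $\tilde\beta$, depending on the data, with

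$$|\hat\beta_{\rm PLS}-\tilde\beta|\le\frac{2}{\sqrt{27}}\,|\hat\beta_{\rm PLS}| .$$

For no $k$ can the constant be reduced, even if $\tilde\beta$ may have any factors that are at most 1.

*Proof.* Keep the PLS factors on $R_0$ and set all the others to 1. The squared distance is then $D_1+\dots+D_k$. Conversely, any estimate with factors at most 1 is at squared distance at least $D_1$. Apply theorem 1 with $i=1$. □

**Corollary 2.** For $2\le k<m$, the coefficients whose signs are reversed by PLS satisfy

$$\sum_{j:\,f(\lambda_j)<0}\hat\alpha_j^2\{1-f(\lambda_j)\}^2\le\frac{8}{25(5+\sqrt5)}\,|\hat\beta_{\rm PLS}|^2 ,$$

and the constant is best possible.

*Proof.* Negative factors occur only in $R_2,R_4,\ldots$, and the constant is $1/A_2^2$. In the extremal construction for $i=2$ we have $1/t_1^*=5+2\sqrt5$ and $1/t_2^*=(5-\sqrt5)/2$. Hence $G(1)=1+\sqrt5$, and the factor at $x_2=1$ tends to $-\sqrt5<0$. □

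Summing the bounds (7) gives only $\sum_l l^2D_l\le C\log(k+1)\,|\hat\beta_{\rm PLS}|^2$ for an absolute constant $C$. The next theorem removes the logarithm, so the different worst cases cannot all occur together.

**Theorem 2.** Let $1\le k<m$.

(a) For any data,

$$\sum_{l=1}^k(2l-1)^2D_l\le4\,|\hat\beta_{\rm PLS}|^2 .$$

(b) For any data and $2\le i\le k$, with $\varepsilon=(2i-1)^{-1/2}$,

$$\sum_{l=i}^k(2l-1)^2D_l\le\Big(\frac{1+2\varepsilon}{1-\varepsilon-\varepsilon^2}\Big)^2|\hat\beta_{\rm PLS}|^2 .$$

The constant tends to 1 as $i\to\infty$, and no constant less than 1 is valid for all $k$.

(c) Conversely, if $d_1,\ldots,d_k\ge0$ and $\sum_l l^2d_l\le1/20$, there are data with $m$ eigenvalues for which $D_l\ge d_l|\hat\beta_{\rm PLS}|^2$ for all $l=1,\ldots,k$.

*Proof.* Write

$$B_l=\sum_{r\le l}b_r,\qquad C_l=\sum_{r\le l}\frac{b_r^2}{\nu_r},\qquad \rho_l=\sum_{r\ge l}E_r,\qquad \tau_l=\frac{2l-1}{\sqrt{\theta_l}}.$$

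Since $\lambda_j>\theta_l$ on $R_l$, we have

$$(2l-1)^2D_l\le\tau_l^2E_l. \tag{8}$$

In (4) each ratio $\lambda_j/(\lambda_j-\theta_r)$ exceeds 1. The choices $c_r=1$ and $c_r=b_r/\nu_r$ therefore give

$$\rho_lB_l^2\le|\hat\beta_{\rm PLS}|^2,\qquad \rho_lC_l\le1. \tag{9}$$

The second of these is the condition of Muckenhoupt (1972) for a weighted Hardy inequality, and we include the standard argument. By the Cauchy–Schwarz inequality,

$$B_l^2\le\Big(\sum_{r\le l}\frac{C_r-C_{r-1}}{C_r^{1/2}}\Big)\sum_{r\le l}\nu_rC_r^{1/2}\le2C_l^{1/2}\sum_{r\le l}\nu_rC_r^{1/2},$$

where $C_0=0$. By (9), $\sum_{l\ge r}E_lC_l^{1/2}\le\sum_{l\ge r}E_l\rho_l^{-1/2}\le2\rho_r^{1/2}$. Interchanging the order of summation gives

$$\sum_{l=1}^kE_lB_l^2\le4\sum_r\nu_r(C_r\rho_r)^{1/2}\le4\,|\hat\beta_{\rm PLS}|^2. \tag{10}$$

Next, for an integer $0\le v\le l-1$, consider the polynomial

$$Q(\lambda)=\frac{S_{l-1-v}(\lambda/\theta_l)\,S_v(\lambda/\theta_l)}{2v+1},$$

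which has degree $l-1$. Interpolate it at $\theta_1,\ldots,\theta_l$ and evaluate at 0. By (3), the interpolation coefficients are at most $|\ell_r(0)|$ in absolute value. Hence (5) gives

$$\frac{2l-1-2v}{\sqrt{\theta_l}}\le\sum_{r\le l}b_r\min\Big\{1,\ \frac{\sqrt{\theta_l/\theta_r}}{2v+1}\Big\}. \tag{11}$$

With $v=0$ this gives $\tau_l\le B_l$. Together with (8) and (10), this proves (a).

For (b), note that $\varepsilon+\varepsilon^2<1$. Fix $l\ge i$ and let $v$ be the least non-negative integer with $2v+1\ge\varepsilon(2l-1)$. Then $v\le l-1$ and

$$2v<\varepsilon(2l-1)+1\le(\varepsilon+\varepsilon^2)(2l-1).$$

For $i<r\le l$, the minimum in (11) is at most

$$\frac{1}{\varepsilon\tau_l\sqrt{\theta_i}}=\frac{\varepsilon\tau_i}{\tau_l}\le\frac{\varepsilon B_i}{\tau_l}.$$

If $\tau_l\ge B_i$, inequality (11) therefore gives

$$(1-\varepsilon-\varepsilon^2)\tau_l\le B_i+\varepsilon B_l ,$$

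and the same inequality is trivial if $\tau_l<B_i$. By Minkowski's inequality, (9) and (10),

$$(1-\varepsilon-\varepsilon^2)\Big(\sum_{l\ge i}E_l\tau_l^2\Big)^{1/2}\le B_i\rho_i^{1/2}+\varepsilon\Big(\sum_{l\ge i}E_lB_l^2\Big)^{1/2}\le(1+2\varepsilon)|\hat\beta_{\rm PLS}| .$$

With (8), this is the bound in (b). By theorem 1, any constant valid for all $k$ is at least $(2l-1)^2/A_l^2$ for every $l\ge i$, and this ratio tends to 1.

For (c), take $x_l=l^2$ for $0\le l\le k$. For $l\ge1$ put $e_l=l^{-5}+80d_l$ and

$$L_l=\prod_{1\le r\le k,\ r\ne l}\frac{x_r}{x_r-x_l}=(-1)^{l-1}\frac{2\,(k!)^2}{(k-l)!\,(k+l)!},$$

so that $|L_l|\le2$. Define $G$ by interpolation from $G(0)=1$ and $G(x_l)=-x_l^2e_l/L_l$. These values alternate in sign, so lemma 3 applies with $i=k$. Choosing $c=x_1\cdots x_k$ gives

$$w_0=1,\qquad w_l=\frac{L_l^2}{x_l^2e_l},\qquad \frac{w_lG(x_l)^2}{x_l^2}=e_l .$$

Interpolating $\{1-\prod_{r\ge1}(1-\lambda/x_r)\}/\lambda$ at $x_1,\ldots,x_k$ shows that $\sum_{l\ge1}L_l/x_l=\sum_{l\ge1}1/x_l$. Interpolating $H$ at the same nodes then gives

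$$0<H(0)=\sum_{l\ge1}\Big(\frac1{x_l}+x_le_l\Big)\le\sum_{l\ge1}(l^{-2}+l^{-3})+4<7 .$$

Moreover,

$$\sum_{l\ge1}w_lH(x_l)^2\le\sum_{l\ge1}\Big(\frac{2w_l}{x_l^2}+2e_l\Big)\le8\sum_{l\ge1}l^{-3}+2\sum_{l\ge1}l^{-5}+8<21 .$$

Along the sequence in lemma 3(b), $|\hat\beta_{\rm PLS}|^2$ thus has a limit below 70, whereas $D_l\to e_l>80d_l$. Any sufficiently late member of the sequence satisfies (c). □

Parts (a) and (c) describe the simultaneously attainable lower bounds on $D_1,\ldots,D_k$ to within an absolute factor. With theorem 1, they also settle which non-negative weights $W_l$ admit a bound $\sum_{l\ge1}W_lD_l\le C|\hat\beta_{\rm PLS}|^2$ for all data and all $k$. These are exactly the weights with $W_l=O(l^2)$.

When the oscillation is compared with the OLS coefficients, the worst case can be found for each design. For $k+1$ of the eigenvalues, $x_0<\dots<x_k$, put

$$\Lambda_l=\prod_{r\ne l}\frac{x_r}{x_r-x_l},\qquad V_i(x)=\sum_{l<i}|\Lambda_l|\sqrt{x_i/x_l}.$$

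Let $V_i^*$ be the minimum of $V_i(x)$ over all such selections.

**Theorem 3.** Fix $\lambda_1>\dots>\lambda_m>0$ and $1\le i\le k<m$. Then

$$\sup_{z}\ \frac{D_i+\dots+D_k}{\sum_{\lambda_j<\theta_i}\hat\alpha_j^2}=\frac1{4(V_i^*)^2}\le\frac1{4A_i^2}, \tag{12}$$

where the supremum is over all non-zero $z_1,\ldots,z_m$. For every $i$, $k$ and $m$, the last constant is the best that holds for all eigenvalues.

*Proof.* We first reduce to one eigenvalue in each block; a related reduction appears in lemma 3.6 of Foschi (2025). Keep $g$ fixed. Call non-negative weights on the eigenvalues *admissible* if they satisfy (2) in place of the $z_j^2$.

Admissible weights that vanish on one block $R_l$ vanish on every block. To see this, follow Butler and Denham and let $P$ be the product of $\lambda-\theta_r$ over $r\in\{1,\ldots,k\}\setminus\{l,l+1\}$. Then $\deg P<k$, and $gP$ is non-zero and of one sign on all the other blocks.

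Starting from the $z_j^2$, choose an eigenvalue $x_l$ of positive weight in each block. By lemma 3(a), the weights (6) on these points, with $G=g$, are admissible. Subtract the largest multiple of them that leaves every weight non-negative. The remainder is admissible and has smaller support. Repeating this, we write $(z_j^2)$ as a sum of weights of the form (6) and a remainder supported on the roots of $g$.

For fixed $g$, the numerator and denominator in (12) are linear in the weights, and the remainder adds nothing to the numerator. It is therefore enough to bound the ratio for weights (6).

Put $p_l=\Lambda_lg(x_l)$. These numbers are positive and sum to $g(0)=1$. With $c=x_0\cdots x_k$, formula (6) reads $w_l=x_l\Lambda_l^2/p_l$, so the ratio equals

$$\sum_{l\ge i}\frac{p_l}{x_l}\Big/\sum_{l<i}\frac{\Lambda_l^2}{x_lp_l}. \tag{13}$$

Let $p=\sum_{l<i}p_l$. The numerator of (13) is at most $(1-p)/x_i$. By the Cauchy–Schwarz inequality, the denominator is at least $V_i(x)^2/(x_ip)$. Hence (13) is at most $p(1-p)/V_i(x)^2\le1/\{4(V_i^*)^2\}$.

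Conversely, choose a selection $x$ that attains $V_i^*$. Any positive $p_l$ summing to 1 can be realized: define $G$ by $G(x_l)=p_l/\Lambda_l$, note that $G(0)=1$, and use lemma 3(a). Take

$$p_l=\frac{|\Lambda_l|\sqrt{x_i/x_l}}{2V_i^*}\quad(l<i),$$

and let $p_i$ tend to $1/2$, or equal $1/2$ if $i=k$. Then (13) tends to $1/\{4(V_i^*)^2\}$. The unused eigenvalues are given covariances tending to 0, as in the proof of lemma 3.

Finally, omitting from $\Lambda_l$ the factors with $r>i$ and applying lemma 2 to $t_{l+1}=x_l/x_i$ gives $V_i(x)\ge A_i$. Equality is approached by taking $x_l=t_{l+1}^*$ for $l<i$ and $x_i=1$, and letting any further eigenvalues tend to infinity. □

In particular, $D_1+\dots+D_k\le|\hat\beta_{\rm OLS}|^2/27$ for all data. Well-separated eigenvalues give faster damping. If $\lambda_{j+1}\le\gamma\lambda_j$ for all $j$, with $\gamma<1$, then the term $l=0$ alone gives $V_i^*\ge\gamma^{-i/2}$. The supremum in (12) is then at most $\gamma^i/4$.

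Our last theorem shows that there is no counterpart of the decay in (7) for the fitted values.

**Theorem 4.** For any data and $1\le k<m$,

$$E_1+\dots+E_k\le|X\hat\beta_{\rm PLS}|^2 .$$

For every $1\le i\le k<m$, the supremum of $E_i/|X\hat\beta_{\rm PLS}|^2$ over all eigenvalues and covariances is 1.

*Proof.* By (3), $|\ell_1(0)|\ge1$, so $b_1^2\ge1/\theta_1$. Inequality (4) with $i=1$ gives $E_1+\dots+E_k\le\theta_1\nu_1\le|X\hat\beta_{\rm PLS}|^2$.

For the supremum, repeat the construction in theorem 1 with nodes $t_r=\delta^{\,i+1-r}$, where $0<\delta<1$, and with $q(t_r)=(-1)^{r-1}/t_r$. Now $\lambda H^2$ and $\lambda q^2$ agree at the roots of $G$, so $\sum_lw_lx_lH(x_l)^2=w_iq(1)^2$. By lemma 3(b) and (3), the ratio $E_i/|X\hat\beta_{\rm PLS}|^2$ can approach

$$\frac{G(1)^2}{q(1)^2}=\Big(\sum_{r\le i}\frac1{1-t_r}\prod_{s\ne r}\frac{t_s}{|t_s-t_r|}\Big)^{-2}.$$

As $\delta\to0$, the term $r=1$ tends to 1 and the other terms tend to 0. □

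## 4. Examples

The first example is the extremal case of theorem 1 for one factor. Take eigenvalues $(3,\delta)$ and squared covariances $(1,2)$, and let $\delta\to0$. The shrinkage factor at the larger eigenvalue tends to 3, while $|\hat\beta_{\rm PLS}|^2\to3$ and $D_1\to4/9$. The ratio tends to $4/27$, although the length of the OLS estimate diverges.

The second example has two factors. Take

$$\lambda=\Big(1,\ \frac{5-\sqrt5}4,\ \delta\Big),\qquad z^2=\Big(\frac{5-\sqrt5}4,\ 4+4\sqrt5,\ 1\Big).$$

As $\delta\to0$, the shrinkage factors tend to $-\sqrt5$, $5/4$ and 0. The leading coefficient is therefore both reversed and enlarged, even though it lies in a block where $f<1$. In the limit $D_2\approx7.236$ and $|\hat\beta_{\rm PLS}|^2\approx163.6$. Their ratio is $1/A_2^2$, the worst value allowed by corollary 2.

For real data we use the detergent calibration in Section 4 of Butler and Denham (2000). The values in Table 1 are computed from their rounded figures and so are approximate. The last column is the relative distance from PLS to the monotone shrinkage in corollary 1, which can never exceed $2/\sqrt{27}\approx0.385$.

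**Table 1.** Size of the oscillation for the detergent data

| Number of factors | Largest shrinkage factor | Relative distance |
|---|---|---|
| 1 | 1.21 | 0.15 |
| 2 | 1.67 | 0.11 |
| 7 | 1.83 | 0.04 |

Of these three fits, the one with the largest shrinkage factor is the least affected by the oscillation.

## 5. Discussion

Butler and Denham remarked that expansion tends to be more pronounced at the lower eigenvalues. Theorems 1–3 give a precise version of this tendency, once each factor is weighted by the coefficient that it multiplies. The individual $D_i$ need not decrease, but their tail sums lie under a universal envelope of order $i^{-2}$, and the envelope in theorem 1 cannot be lowered at any point. For checking a fitted model, the ratios $D_i/|\hat\beta_{\rm PLS}|^2$ are therefore a useful complement to the shrinkage factors, and their worst possible values are now known.

Some caution is still warranted. By theorem 4, any single block beyond $R_0$ can carry a discrepancy in the fitted values that is almost as large as the whole PLS fit. Our bounds also compare estimates computed from the same data, so they do not say whether removing the oscillation reduces the mean-squared error. We have not treated several responses, nor found the best constant in theorem 2(a), which lies between 1 and 4.
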